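\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\HH}{\mathbb{H}^2}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{On Kolmogorov's formula for the periodogram of purely non-deterministic time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the raw periodogram of a stationary, ergodic and square integrable time series in a separable Hilbert space. If the series is purely non-deterministic, then for every non-zero projection the geometric mean of the periodogram over $[-\pi,\pi]$ converges in probability to $e^{-\gamma}$ times the linear prediction error variance, where $\gamma$ is Euler's constant. No rate of dependence, higher moment or density is required. The main step shows that the log-periodogram is asymptotically uniformly integrable whenever the series is not a function of its own past. For an arbitrary ergodic series with finite variance we obtain a sharp asymptotic lower bound for the geometric mean in terms of the non-linear prediction error.
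\end{abstract}

\section{Introduction}

Let $(X_t\colon t\in\Z)$ be a strictly stationary sequence in a separable Hilbert space with $E\|X_0\|^2<\infty$, and let
$$
S_n(\theta)=\sum_{t=1}^nX_te^{-\ii t\theta},\qquad \theta\in[-\pi,\pi],
$$
be its discrete Fourier transform. Put $\G_t=\sigma(X_s\colon s\leq t)$ and $\G_{-\infty}=\bigcap_t\G_t$. We call the series \emph{purely non-deterministic} if the following holds.

\begin{Assumption}\label{ass}
The sequence $(X_t)$ is ergodic and $E[X_0|\G_{-\infty}]=0$ a.s.
\end{Assumption}

Under this condition alone, $S_n(\theta)/\sqrt n$ is asymptotically complex Gaussian for almost every $\theta$. This was proved by \citet{PW} for real data and by \citet{CH} for functional data. It justifies, without any time series model, the usual picture of the periodogram as the spectral density multiplied by exponential noise.

Many procedures, however, use the \emph{logarithm} of the periodogram. Consider a real series with periodogram $I_n=|S_n|^2/n$, and let $f$ be its spectral density with respect to $dm=d\theta/2\pi$. By Kolmogorov's formula, the error variance of the best linear one-step predictor is $\sigma^2=\exp\int\log f\,dm$; see \citet[Section 5.8]{BD}. The idea of estimating $\sigma^2$ by inserting the periodogram in this formula goes back to \citet{DJ} and \citet{HN}. The logarithm of a standard exponential variable has mean $-\gamma$, so the CLT suggests that
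\begin{equation}\label{goal}
\exp\int\log I_n\,dm\ \stackrel{P}{\longrightarrow}\ e^{-\gamma}\sigma^2 .
\end{equation}
But the CLT does not imply \eqref{goal}. A set of frequencies of measure $\delta_n\to0$ on which $I_n\leq e^{-1/\delta_n}$ has no effect on weak limits, yet it lowers the integral by at least one.

Earlier work excludes such sets by means of additional structure. For non-Gaussian series, non-linear functionals of the periodogram have been treated by \citet{ChH}, \citet{Vel}, \citet{FMS} and \citet{Fay}, among others. These papers concern linear processes, and they handle the singularity by Edgeworth expansions, which call for higher moments and smoothness of the innovation law. The left side of \eqref{goal} is also the squared Mahler measure of the polynomial $n^{-1/2}\sum_tX_tz^t$. In this language, \citet{Yak} proved \eqref{goal} for independent random signs, following a truncated version by \citet{CE}. \citet{MY} treat more general i.i.d.\ coefficients. For independent signs the required uniform integrability also follows from \citet{NNS}. We know of no earlier result for non-linear series without a dependence rate.

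We prove that \eqref{goal} holds under Assumption~\ref{ass} and nothing else (Theorem~\ref{th1}). The core of the paper is Theorem~\ref{th2}, a sample version of Szeg\H{o}'s theorem. Szeg\H{o}'s theorem says that $\log f$ is integrable unless the series can be predicted linearly without error. Ours says that $\log I_n$ is asymptotically uniformly integrable unless the series can be predicted without error by some measurable function of its past. From this we get a lower bound for the left side of \eqref{goal} which holds for every ergodic series with finite variance (Theorem~\ref{th3}). The difficulty is already present for scalar data, and the functional statements are deduced from that case.

The one-sided nature of Assumption~\ref{ass} is essential here, although the CLT does not need it. We construct a white noise which is a two-sided function of an i.i.d.\ sequence and for which \eqref{goal} fails.

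Section~\ref{se:main} states the results, Section~\ref{se:ex} contains examples and the counterexample, and Section~\ref{se:proofs} contains the proofs.

\section{Main results}\label{se:main}

The observations lie in a real separable Hilbert space, whose complexification we denote by $H$. We work on the canonical sequence space with shift $T$, and measurability is always meant up to null sets. For $u\in H$ we set
$$
I_n^u(\theta)=\frac1n|\langle S_n(\theta),u\rangle|^2,\qquad I_n(\theta)=\frac1n\|S_n(\theta)\|^2 .
$$
Thus $I_n^u$ is the periodogram of the scores $Y_t=\langle X_t,u\rangle$, and $I_n$ is the trace of the periodogram operator. Let $\sigma_u^2$ be the mean square error of the best linear predictor of $Y_0$ from $Y_{-1},Y_{-2},\ldots$, and let
$$
\tau_u^2=E\big|Y_0-E[Y_0|Y_{-1},Y_{-2},\ldots]\big|^2\leq\sigma_u^2 .
$$

We use the following part of Theorem~1 in \citet{CH}. Under Assumption~\ref{ass} the series has a trace class spectral density operator $\mathcal F_\theta$, and for almost every pair $(\theta,\theta')$
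\begin{equation}\label{clt}
n^{-1/2}\big(S_n(\theta),S_n(\theta')\big)\stackrel{d}{\longrightarrow}(N_\theta,N_{\theta'}).
\end{equation}
Here $N_\theta$ and $N_{\theta'}$ are independent circularly-symmetric Gaussian elements, with $E[N_\theta\otimes N_\theta]=2\pi\mathcal F_\theta$. The function $f_u(\theta)=2\pi\langle\mathcal F_\theta u,u\rangle$ is the spectral density of $(Y_t)$ with respect to $m$.

\begin{Theorem}\label{th1}
Let $(X_t)$ be stationary and square integrable and satisfy Assumption~\ref{ass}. Let $u\in H$ be such that $\langle X_0,u\rangle$ is not a.s.\ zero, and let $\psi$ be a bounded measurable function on $[-\pi,\pi]$. Then the following limits are finite and hold in probability:
\begin{description}
\item[(I)] $\displaystyle\int\psi\log I_n^u\,dm\to\int\psi\,(\log f_u-\gamma)\,dm$;
\item[(II)] $\displaystyle\exp\int\log I_n^u\,dm\to e^{-\gamma}\sigma_u^2$;
\item[(III)] $\displaystyle\int\psi\log I_n\,dm\to\int\psi(\theta)\,E\log\|N_\theta\|^2\,dm(\theta)$.
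\end{description}
\end{Theorem}

With $\psi(\theta)=e^{\ii k\theta}$, part {\bf (I)} says that each Fourier coefficient of $\gamma+\log I_n^u$ is consistent for the corresponding cepstral coefficient. Every coefficient in the Wold representation of $(Y_t)$ is a continuous function of finitely many cepstral coefficients. Hence it can be estimated consistently from the raw periodogram, with no tuning parameter.

We call random functions $h_n$ \emph{asymptotically uniformly integrable} (AUI) if for every $\varepsilon>0$
$$
\lim_{K\to\infty}\limsup_{n\to\infty}P\Big(\int|h_n|1\{|h_n|>K\}\,dm>\varepsilon\Big)=0 .
$$
Expectations cannot be used in this definition, since $S_n$ may vanish identically with positive probability. The next two theorems do not need Assumption~\ref{ass}.

\begin{Theorem}\label{th2}
Let $(X_t)$ be stationary, ergodic and square integrable. If $\langle X_0,u\rangle$ is not $\G_{-\infty}$-measurable, then $(\log I_n^u)$ and $(\log I_n)$ are AUI.
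\end{Theorem}

Such a $u$ exists if and only if $X_0$ is not a measurable function of $X_{-1},X_{-2},\ldots$

\begin{Theorem}\label{th3}
Let $(X_t)$ be stationary, ergodic and square integrable. Then for all $u\in H$ and $\varepsilon>0$
$$
P\Big(\exp\int\log I_n^u\,dm\ \geq\ e^{-\gamma}\tau_u^2-\varepsilon\Big)\to1 .
$$
\end{Theorem}

The constant $e^{-\gamma}$ is optimal, because $\tau_u=\sigma_u$ for martingale differences and Theorem~\ref{th1} applies to them. All three theorems are statements in probability. We do not know whether they hold almost surely.

Let us describe the proof of Theorem~\ref{th2}. Uniform integrability can only fail through \emph{holes}, that is, arcs of length about $q/n$ on which the periodogram is exponentially small in $q$. A hole yields a filter which has a very large gain on that arc but almost annihilates the data. We cut the time axis into blocks of length $n$ and condition on the positions of the holes in all blocks. This reveals little information per unit of time, so it hardly changes the response of the series to an innovation. The conditional response must therefore be almost annihilated by all the filters as well.

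The response belongs to a Hardy space, and after a linear combination it is close to a fixed inner function $\Theta$. Analyticity rules out holes at places where $\Theta$ is not small just inside the unit circle. If $\Theta$ has a singular factor, other places remain, but they lie under a non-random envelope of bounded area. We exclude holes there by a determinant inequality which involves all blocks at once.

\section{Examples}\label{se:ex}

\noindent\emph{Example 1: Bernoulli shifts and mixing sequences.}\medskip

\noindent
Let $X_t=F(\varepsilon_t,\varepsilon_{t-1},\ldots)$, where $(\varepsilon_t)$ is i.i.d., or stationary and strongly mixing. The tail $\sigma$-field is then trivial, so Theorem~\ref{th1} applies as soon as $EX_0=0$ and $E\|X_0\|^2<\infty$. This covers causal functional linear processes without absolute summability, functional ARCH models with finite variance, and series with discrete marginals.\bigskip

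\noindent\emph{Example 2: Mahler measure.}\medskip

\noindent
Let $(X_t)$ be a stationary ergodic sequence of signs, and let $\mathcal M_n$ be the Mahler measure of $\sum_{t=1}^nX_tz^t$. Positive entropy means that $\tau=\tau_1>0$. In that case Theorem~\ref{th3} gives $\mathcal M_n\geq(e^{-\gamma/2}\tau-o_P(1))\sqrt n$, while always $\mathcal M_n\leq\sqrt n$. Under Assumption~\ref{ass} we have $\mathcal M_n/\sqrt n\to e^{-\gamma/2}\sigma$ in probability.\bigskip

\noindent\emph{Example 3: Discrete frequencies.}\medskip

\noindent
The integral in \eqref{goal} cannot in general be replaced by the mean over the Fourier frequencies. If $X_t=\varepsilon_t-\varepsilon_{t-4}$ with independent symmetric signs and $4$ divides $n$, then $S_n(\pi/2)=0$ with probability at least $1/16$. One may instead draw one frequency uniformly from each of the $n$ intervals between consecutive Fourier frequencies, independently of each other and of the data. Theorem~\ref{th1} remains true for the mean over these points. Indeed, given the data, the part truncated at level $K$ has variance $O(K^2/n)$, and the conditional mean of the absolute remainder is controlled by Theorem~\ref{th2}.\bigskip

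\noindent\emph{Example 4: Two-sided Bernoulli shifts.}\medskip

\noindent
The CLT at almost every frequency also holds for centered, square integrable, real functions of a two-sided i.i.d.\ sequence \citep[Remark 2.1]{PW}. Our results do not extend to two-sided shifts, even when the spectral density is constant. The series below is complex, so it is a score of a series in $\mathbb R^2$.

\begin{Theorem}\label{th4}
There is a complex sequence $Y_t=F((\varepsilon_{t+j})_{j\in\Z})$, with $(\varepsilon_t)$ i.i.d., which is centered and uncorrelated with $0<E|Y_0|^2<\infty$, and whose periodogram satisfies $\int\log I_{n_k}\,dm\to-\infty$ in probability along some sequence $n_k\to\infty$.
\end{Theorem}

\begin{proof}
Let $Y^{(0)}$ be i.i.d.\ standard complex Gaussian. Suppose that a white noise $Y^{(k-1)}$ of variance at most one has been constructed, and let $\delta_k>0$. Choose $\rho_k>0$ and a trigonometric polynomial $a(\theta)=\sum_ja_je^{-\ii j\theta}$ such that
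$$
|a|\leq1,\qquad\int|a-1|^2dm\leq\delta_k^2,\qquad\int\log(|a|^2+\rho_k)\,dm\leq-k .
$$
For this, take a Fej\'er mean of a continuous function with values in $[0,1]$ which vanishes on a short arc and equals one outside a slightly longer arc. Let $(U_t)$ be an independent stationary chain on the circle which, at each step, is redrawn uniformly with probability $p>0$ and otherwise stays put. Define
$$
Y^{(k)}_t=\sum_ja_je^{\ii jU_t}Y^{(k-1)}_{t-j}.
$$
The law of $(U_t)$ is rotation invariant, so $Y^{(k)}$ is again a white noise of variance at most one. Moreover $E|Y_0^{(k)}-Y_0^{(k-1)}|^2\leq\delta_k^2$.

On the event $U_1=\cdots=U_n$ we have $S_n^{(k)}(\theta)=a(\theta-U_1)S_n^{(k-1)}(\theta)+R(\theta)$. The boundary term $R$ satisfies $E\int|R|^2dm\leq c(a)$, whatever $n$ and $p$ are. On this event
$$
I_n^{(k)}+\rho_k\leq\big(|a(\theta-U_1)|^2+\rho_k\big)\Big(1+2I_n^{(k-1)}+\frac{2|R|^2}{n\rho_k}\Big).
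$$
Take $n_k\geq\max(k,c(a)/\rho_k)$ and then $p=1/(kn_k)$. The inequalities of Jensen and Markov give
$$
P\Big(\int\log(I_{n_k}^{(k)}+\rho_k)\,dm<-k/2\Big)>1-2/k-5e^{-k/2}.
$$
The integral is a continuous function of the first $n_k$ observations. So this strict inequality survives all sufficiently small $L^2$ perturbations of the series. If the $\delta_k$ decrease fast enough and $\sum\delta_k\leq1/2$, the $L^2$ limit of the $Y^{(k)}$ has the stated properties.
\end{proof}

\section{Proofs}\label{se:proofs}

We identify a sequence $x\in\ell^2(\Z)$ with the function $\sum_sx(s)z^s$ in $L^2(m)$, where $z=e^{\ii\theta}$, and write $\|x\|$ for its norm. The Hardy space $\HH$ consists of the sequences that vanish for $s<0$. The letter $C$ denotes constants which may depend on the law of the series, but not on the parameters $n$, $D$, $K$ and $\delta$.

\subsection{Preliminary lemmas}

This subsection is deterministic. Let $D\geq2$, and let $n$ be large enough in terms of $D$. Write $|J|=m(J)$, and let $\D$ be the family of dyadic arcs $J$ of the circle with $D\leq n|J|\leq\sqrt n$. It has at most $2n/D$ members. Put $L=200e^2$. For $J\in\D$ with center $\theta_J$ let $\rho_J(\theta)=\mathrm{dist}(\theta,\theta_J)/2\pi$, and set
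$$
q_J=\lceil n|J|\rceil,\qquad J^*=\{\rho_J\leq L|J|\},\qquad\kappa_J=\min(1,L|J|/\rho_J)^2 .
$$
The sum of the $\kappa_J$ over the arcs of any one length is bounded by an absolute constant. Therefore
\begin{equation}\label{kappa}
\sum_{J\in\D}e^{-q_J}\kappa_J\leq Ce^{-D}.
\end{equation}

\begin{Lemma}\label{le:filter}
For every $J\in\D$ there is a polynomial $A_J$ of degree at most $n/100$ such that
\begin{align}
|A_J|^2&\leq e^{2q_J}1_{J^*}+e^{-2q_J}\kappa_J&&\text{on the unit circle},\label{up}\\
|A_J(e^{-\beta+\ii\theta})|&\geq e^{0.9q_J}&&\text{for }\theta\in J,\ 0\leq\beta\leq8q_J/n.\label{low}
\end{align}
\end{Lemma}

\begin{proof}
Let $q=q_J$ and $\ell=\lfloor n/(100q)\rfloor$, so that $\ell\geq1/(400|J|)$. Put $A_J=(ek)^q$ with $k(z)=\ell^{-1}\sum_{j=0}^{\ell-1}z^je^{-\ii j\theta_J}$. On the circle we have $|k|\leq1$ and $|k|\leq1/(2\ell\rho_J)\leq e^{-2}L|J|/\rho_J$. This gives \eqref{up}. At the points in \eqref{low} we have $|1-z^je^{-\ii j\theta_J}|\leq12jq/n$. Hence $|k|\geq0.94>e^{-0.1}$ there.
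\end{proof}

Let $g$ be a polynomial of degree less than $n$. We call $J\in\D$ a \emph{hole} of $g$ if $|g|\leq e^{-2q_J}$ on $J^*$. The holes which are maximal for inclusion form a disjoint family $\J(g)$, whose \emph{mass} is
$$
\Lambda(g)=\sum_{J\in\J(g)}|J|q_J .
$$
By \eqref{kappa} and \eqref{up},
\begin{equation}\label{kill}
\sum_{J\in\J(g)}\|A_Jg\|^2\leq Ce^{-D}(1+\|g\|^2).
\end{equation}

\begin{Lemma}\label{le:holes}
Let $v=\log^+(1/|g|)$. If $\Lambda(g)<1/4$, then for all $K\geq1$
$$
\int v\,1\{v>K\}\,dm\leq C\Lambda(g)+C\big(e^{-D}+D^2/K\big)(1+\|g\|^2).
$$
\end{Lemma}

\begin{proof}
Let $\mu_J$ be the supremum of $\max(1,|g(e^{\ii\zeta})|)$ over the complex disc $|\zeta-\theta_J|\leq4\pi L|J|$. We bound $|g(e^{\ii\zeta})|^2$ on this disc by a constant times its mean over the doubled disc. For arcs of one length $s$, the doubled discs have bounded overlap and lie in the strip $|\mathrm{Im}\,\zeta|\leq8\pi Ls$. Parseval's identity on horizontal lines then gives
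$$
\sum_{|J|=s}|J|\mu_J^2\leq Ce^{C_1ns}(1+\|g\|^2),\qquad C_1=16\pi L .
$$
So the numbers $a_J=\mu_J^2e^{-(C_1+1)q_J}$ satisfy
\begin{equation}\label{aJ}
\sum_{J\in\D}|J|a_J\leq Ce^{-D}(1+\|g\|^2).
\end{equation}

Suppose that $J$ is not a hole, and pick $\theta'\in J^*$ with $|g(e^{\ii\theta'})|>e^{-2q_J}$. Rescale the disc of $J$ to the unit disc. Then $J$ becomes a fixed interval in $[-1/2,1/2]$, and $\theta'$ becomes a point of $[-1/2,1/2]$. By the Poisson--Jensen formula, $U(\zeta)=\log(\mu_J/|g(e^{\ii\zeta})|)$ is the sum of a non-negative harmonic function and of Green functions $G(\cdot,a)$, one for each zero $a$. Uniformly in $|a|<1$, the $L^2$ norm of $G(\cdot,a)$ on the interval is at most $C(1-|a|)$, while $G(\cdot,a)\geq(1-|a|)/C$ on $[-1/2,1/2]$. Using Harnack's inequality for the harmonic part, and $v\leq U$, we obtain
$$
\Big(\frac1{|J|}\int_Jv^2dm\Big)^{1/2}\leq C\,U(\theta')\leq C(q_J+\log^+a_J).
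$$
Since $\log^+a\leq\min(a,\sqrt a)$, every $J\in\D$ which is not a hole satisfies
\begin{equation}\label{nonhole}
\int_Jv\,dm\leq C|J|(q_J+a_J),\qquad\int_Jv^2dm\leq C|J|(q_J^2+a_J).
\end{equation}

The longest arcs in $\D$ have $|J|q_J>1/4$, so none of them is a hole. Each maximal hole thus has a dyadic parent in $\D$, and this parent is not a hole. The circle is covered by these parents and by those shortest arcs of $\D$ which are not holes. On the parents we use the first bound in \eqref{nonhole}. On the shortest arcs $q_J\leq2D+1$, and we use the second bound with $v1\{v>K\}\leq v^2/K$. Summing and applying \eqref{aJ} completes the proof.
\end{proof}

The next lemma limits the region in which a Hardy function can be exponentially small. Its proof uses the classical length--area method; see \citet{Ahl}. For an integer $\lambda\geq1$ and $x\in\HH$ put
$$
h_x(\theta)=\sup\{\beta>0\colon|x(e^{-\beta+\ii\theta})|<e^{-\lambda\beta}\},\qquad\sup\emptyset=0 .
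$$

\begin{Lemma}\label{le:area}
If $x(0)\neq0$, then $\lambda\int h_x\,dm\leq\int\log^+|x|\,dm-\log|x(0)|$.
\end{Lemma}

\begin{proof}
Dividing $x$ by the outer function with modulus $\max(1,|x|)$ can only increase $h_x$, and it leaves the right side unchanged. So we may assume $|x|\leq1$. For $x_r(z)=rx(rz)$ we have $h_x\leq\liminf_{r\uparrow1}h_{x_r}$. By Fatou's lemma we may further assume that $x$ is analytic on the closed disc with $|x|<1$.

By Rouch\'e's theorem, $\Psi=z^\lambda/x$ takes each value of modulus less than one at most $\lambda$ times in the disc. Put
$$
w(\beta,\theta)=-\log|\Psi(e^{-\beta+\ii\theta})|=\lambda\beta+\log|x(e^{-\beta+\ii\theta})| .
$$
The Jacobian of $\log\Psi$ in the variables $(\beta,\theta)$ has modulus at least $(\partial_\beta w)^2$. The change of variables formula therefore gives, for $R>0$,
$$
\iint_{0<w<R}(\partial_\beta w)^2\,d\beta\,dm\leq\lambda R .
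$$
For fixed $\theta$, the function $w$ vanishes at $\beta=h_x(\theta)$ and is non-negative afterwards. It reaches the level $R$ no later than at $\beta_R=(R-\log|x(0)|)/\lambda+o(1)$, uniformly in $\theta$ as $R\to\infty$. By the Cauchy--Schwarz inequality the inner integral is at least $R^2/(\beta_R-h_x(\theta))$. Jensen's inequality now yields $R\leq\lambda(\beta_R-\int h_x\,dm)$. Let $R\to\infty$.
\end{proof}

\subsection{Conditional impulse responses}

In this subsection and the next we work under the assumptions of Theorem~\ref{th2}, with $Y_t=\langle X_t,u\rangle$. There is a largest $k\geq0$ for which $Y_0$ is $\G_{-k}$-measurable. After replacing $\G_t$ by $\G_{t-k}$, we may assume that $Y_0$ is $\G_0$-measurable but not $\G_{-1}$-measurable.

A complex random variable $\xi$ is \emph{admissible of order $r\geq1$} if it is bounded, $\G_{r-1}$-measurable and satisfies $E[\xi|\G_{-1}]=0$. We write $\xi_t=\xi\circ T^t$ and
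$$
\Phi_\xi(z)=\sum_{s\geq0}E[Y_s\xi]\,z^s .
$$
The $\xi_t$ are orthogonal along each residue class modulo $r$, and $E[Y_s\xi]=E[Y_0\xi_{-s}]$. Bessel's inequality gives
\begin{equation}\label{bessel0}
\|\Phi_\xi\|^2\leq r\|\xi\|_\infty^2E|Y_0|^2 .
\end{equation}

\begin{Lemma}\label{le:inner}
The closure of $\{\Phi_\xi\colon\xi\text{ admissible}\}$ in $\HH$ equals $\Theta\HH$ for an inner function $\Theta$ with $\Theta(0)\neq0$. If $\eta$ is any bounded variable with $E[\eta|\G_{-1}]=0$ and $\Phi_\eta\in\HH$, then $\Phi_\eta\in\Theta\HH$.
\end{Lemma}

\begin{proof}
The set is a linear space, and $z\Phi_\xi=\Phi_{\xi_1}$. Let $b$ be the conjugate sign of $Y_0-E[Y_0|\G_{-1}]$. Then $\xi=b-E[b|\G_{-1}]$ is admissible and $\Phi_\xi(0)>0$. The first claim now follows from the theorem of \citet{Beu}, by which every non-zero closed subspace of $\HH$ that is invariant under multiplication by $z$ has the form $\Theta\HH$ with $\Theta$ inner.

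The variables $\eta^{(k)}=E[\eta|\G_k]$, $k\geq0$, are admissible and tend to $\eta$ in $L^2$. By the spectral theorem for $T$, the numbers $E[Y_s(\eta-\eta^{(k)})]$, $s\in\Z$, are the Fourier coefficients of a measure of total variation at most $(E|Y_0|^2E|\eta-\eta^{(k)}|^2)^{1/2}$. Hence $\Phi_{\eta^{(k)}}\to\Phi_\eta$ in $L^1(m)$. It follows that the negative Fourier coefficients of $\overline\Theta\Phi_\eta$ vanish.
\end{proof}

For $b\in\Z$ define
$$
g_b(z)=n^{-1/2}\sum_{t=0}^{n-1}Y_{bn+t}z^t,\qquad\J_b=\J(g_b),\qquad\K=\sigma(\J_b\colon b\in\Z).
$$
The $\sigma$-field $\K$ is invariant under $T^n$, and each $\J_b$ takes at most $e^{2n/D}$ values. We abbreviate
$$
\Av Z_t=\frac1n\sum_{t=0}^{n-1}EZ_t .
$$
We will use the following \emph{transport identity}. If $c_{t,s}\geq0$ and $c_{t+n,s+n}=c_{t,s}$, then
$$
\sum_{0\leq t<n}\sum_{s\in\Z}c_{t,s}=\sum_{0\leq s<n}\sum_{t\in\Z}c_{t,s}.
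$$

The next lemma says that knowing all the holes is of little help for prediction. It is a martingale form of a standard bound on selection bias; compare \citet{RZ}.

\begin{Lemma}\label{le:entropy}
If $\xi$ is admissible of order $r$, then
$$
\Av\big|E[\xi_t|\G_{t-1}\vee\K]\big|^2\leq4r\|\xi\|_\infty^2/D .
$$
\end{Lemma}

\begin{proof}
Assume $\|\xi\|_\infty=1$. Let $\K_M=\sigma(\J_b\colon b<M)$ and $V=(\J_0,\ldots,\J_{M-1})$. For $t\geq0$ we have $\G_{t-1}\vee\K_M=\G_{t-1}\vee\sigma(V)$. Thus $E[\xi_t|\G_{t-1}\vee\K_M]=e_t(V)$, where for each possible value $v$ the variable $e_t(v)$ is $\G_{t-1}$-measurable and bounded by one. Put
$$
\Gamma(v)=\sum_t\Big(\mathrm{Re}\big(\overline{e_t(v)}\xi_t\big)-\tfrac12|e_t(v)|^2\Big),
$$
where $t$ runs through one residue class modulo $r$ in $[0,Mn)$. Hoeffding's lemma and successive conditioning give $Ee^{\Gamma(v)}\leq1$. Hence
$$
\frac12\sum_tE|e_t(V)|^2=E\Gamma(V)\leq\log\sum_vEe^{\Gamma(v)}\leq\frac{2nM}D .
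$$
We add up the $r$ classes and shift each block to the origin. This yields
$$
\frac1M\sum_{k=1}^M\Av\big|E[\xi_t|\G_{t-1}\vee\K_k]\big|^2\leq\frac{4r}D .
$$
Let $M\to\infty$ and use martingale convergence.
\end{proof}

For a sequence $x$, let $A_J*x$ be its convolution with the coefficients of $A_J$. We define the $\K$-measurable quadratic forms
$$
B_b(x)=\sum_{J\in\J_b}\ \sum_{n/4\leq s<3n/4}|(A_J*x)(bn+s)|^2,\qquad B=\sum_{b\in\Z}B_b .
$$
Let $B_b^+$ and $B^+$ be the same forms with the range $n/100\leq s<n$. Since $\deg A_J\leq n/100$, both $B_b$ and $B_b^+$ involve only the coordinates in $[bn,(b+1)n)$. Applied to the sample path $Y=(Y_s)$, inequality \eqref{kill} gives
\begin{equation}\label{BY}
EB_0^+(Y)\leq Cne^{-D}.
\end{equation}

\begin{Proposition}\label{pr:response}
Let $\delta>0$. If $D$ is large enough in terms of $\delta$, and $n$ in terms of $\delta$ and $D$, then there are random elements $\varphi_0,\ldots,\varphi_{n-1}$ of $\HH$ such that
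$$
\Av\Big(\|\varphi_t-1\|^2+B(z^t\Theta\varphi_t)\Big)\leq\delta .
$$
\end{Proposition}

\begin{proof}
Let $\varepsilon>0$. By Lemma~\ref{le:inner} there is an admissible $\xi$, of some order $r$, with $\|\Phi_\xi-\Theta\|\leq\varepsilon$. Put
$$
\eta_t=\xi_t-E[\xi_t|\G_{t-1}\vee\K],\qquad x_t(s)=E[Y_s\eta_t|\K].
$$
Given $\K$, the $\eta_t$ are orthogonal along each residue class modulo $r$. With $c=4r\|\xi\|_\infty^2$, Bessel's inequality gives for every square integrable $U$
\begin{equation}\label{bessel}
\sum_{t\in\Z}\big|E[U\eta_t|\K]\big|^2\leq c\,E\big[|U|^2\big|\K\big].
\end{equation}
We have $x_t(s)=0$ for $s<t$. By transport and \eqref{bessel}, $\Av\|x_t\|^2\leq cE|Y_0|^2$. So $x_t\in z^t\HH$ a.s. For $A\in\K$ the variable $1_A\eta_t$ is bounded and centered given $\G_{t-1}$. Lemma~\ref{le:inner} shows that $E[1_Ax_t]\in z^t\Theta\HH$. As $A$ is arbitrary, $x_t\in z^t\Theta\HH$ a.s.

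Next, $(A_J*x_t)(s)=E[(A_J*Y)(s)\,\eta_t|\K]$, and $\J_0$ is $\K$-measurable. Transport, \eqref{bessel} and \eqref{BY} therefore give
$$
\Av B^+(x_t)=\frac1n\sum_{t\in\Z}EB_0^+(x_t)\leq\frac cnEB_0^+(Y)\leq Cce^{-D}.
$$
For an integer $k\leq n/8$, to be fixed below, define $\varphi_t\in\HH$ by
\begin{equation}\label{average}
z^t\Theta\varphi_t=\frac1k\sum_{i=0}^{k-1}z^{-i}x_{t+i}.
\end{equation}
Since $B(z^{-i}x)\leq B^+(x)$ for $0\leq i\leq n/8$, convexity yields $\Av B(z^t\Theta\varphi_t)\leq Cce^{-D}$.

It remains to show that \eqref{average} is close to $z^t\Theta$. Replacing $Y_s$ by $Y_s'=Y_s-E[Y_s|\G_{-\infty}]$ changes neither $x_t$ nor $\Phi_\xi$. By truncation and reverse martingale convergence, there are $p\geq1$ and a bounded $\G_0$-measurable $\widetilde Y_0$ with
\begin{equation}\label{tilde}
E[\widetilde Y_0|\G_{-p}]=0,\qquad cE|Y_0'-\widetilde Y_0|^2\leq\varepsilon^2 .
\end{equation}
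Define $\widetilde x_t$ and $\widetilde\Phi$ like $x_t$ and $\Phi_\xi$, with $\widetilde Y_s=\widetilde Y_0\circ T^s$ in place of $Y_s$. Then $\Av\|x_t-\widetilde x_t\|^2\leq\varepsilon^2$ by \eqref{bessel}, and $\|\Phi_\xi-\widetilde\Phi\|\leq\varepsilon$ as in \eqref{bessel0}. Also, $\widetilde\Phi$ is a polynomial of degree less than $p+r$.

If $s\geq t+p+r$, then $\eta_t$ is measurable for $\G_{s-p}\vee\K$. In that case $\widetilde x_t(s)=E[U_s\eta_t|\K]$ with $U_s=E[\widetilde Y_s|\G_{s-p}\vee\K]$. We use transport, \eqref{bessel}, and Lemma~\ref{le:entropy} for the admissible variable $\widetilde Y_{p-1}$, and get
$$
\Av\sum_{s\geq t+p+r}|\widetilde x_t(s)|^2\leq c\Av|U_t|^2\leq4cp\|\widetilde Y_0\|_\infty^2/D .
$$
For $0\leq j<p+r$, the coefficient of $z^{t+j}$ in $k^{-1}\sum_iz^{-i}\widetilde x_{t+i}$ is
$$
E\Big[\frac1k\sum_{i=0}^{k-1}\widetilde Y_{t+i+j}\,\eta_{t+i}\Big|\K\Big].
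$$
By Lemma~\ref{le:entropy}, replacing $\eta$ by $\xi$ here causes an error whose $\Av|\cdot|^2$ is at most $c\|\widetilde Y_0\|_\infty^2/D$. After this replacement, the mean ergodic theorem shows that the expression tends to $E[\widetilde Y_j\xi]$ in $L^2$ as $k\to\infty$, uniformly in $t$, $n$ and $D$.

We now fix a large $k$ and then take $D$ large. This gives $\Av\|k^{-1}\sum_iz^{-i}\widetilde x_{t+i}-z^t\widetilde\Phi\|^2\leq\varepsilon^2$. Altogether $\Av\|\varphi_t-1\|^2\leq(4\varepsilon)^2$. The claim follows once $16\varepsilon^2\leq\delta/2$ and $Cce^{-D}\leq\delta/2$.
\end{proof}

\subsection{The mass of the holes}

\begin{Proposition}\label{pr:mass}
For every $\varepsilon>0$ we have $\displaystyle\lim_{D\to\infty}\limsup_{n\to\infty}P(\Lambda(g_0)>\varepsilon)=0$.
\end{Proposition}

\begin{proof}
Let $0<\delta<1/16$, and take $D$, $n$ and $\varphi_t$ as in Proposition~\ref{pr:response}. We use Lemma~\ref{le:area} with $\lambda=\lfloor n/20\rfloor\geq n/40$. The \emph{envelope} $w=(n/8)h_\Theta$ is non-random and satisfies
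\begin{equation}\label{env}
\int w\,dm\leq5\log(1/|\Theta(0)|)\leq C .
\end{equation}
Let $\EE$ be the family of those $J\in\D$ for which $\int_Jw\,dm\geq|J|q_J/2$. Step 1 treats the holes outside $\EE$, and Steps 2 and 3 treat those in $\EE$.\medskip

\noindent\emph{Step 1: holes outside the envelope.}
There is an integer $t\in[n/4,n/2)$ such that $\varphi=\varphi_t$ and $x=\Theta\varphi$ satisfy
\begin{equation}\label{goodt}
E\big(\|\varphi-1\|^2+B(z^tx)\big)\leq5\delta .
\end{equation}
For $J\in\J_0$ put $\beta_J=8q_J/n$ and $c_J=\int|(A_Jx)(e^{-\beta_J+\ii\theta})|^2dm(\theta)$. The Taylor coefficients of $A_Jx$ with index below $n/4$ all occur in $B_0(z^tx)$. The others contribute at most $e^{-4q_J}\|A_Jx\|^2$ to $c_J$. By \eqref{kappa} and \eqref{up},
$$
\sum_{J\in\J_0}c_J\leq B(z^tx)+Ce^{-D}\|\varphi\|^2 .
$$
Let $J'$ be the set of $\theta\in J$ with $|(A_Jx)(e^{-\beta_J+\ii\theta})|\geq e^{0.1q_J}$. Markov's inequality gives $q_Jm(J')\leq q_Je^{-0.2q_J}c_J\leq2c_J$. For $\theta\in J\setminus J'$ we get from \eqref{low}
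$$
|(\Theta\varphi)(e^{-\beta_J+\ii\theta})|<e^{-0.8q_J}\leq e^{-2\lambda\beta_J}.
$$
One of the two factors is then smaller than $e^{-\lambda\beta_J}$ in modulus, and so $q_J\leq w(\theta)+(n/8)h_\varphi(\theta)$. Integration gives
$$
|J|q_J\leq2c_J+\int_Jw\,dm+\frac n8\int_Jh_\varphi\,dm .
$$
If $J\notin\EE$, the middle term is less than half of the left side. On the event $\|\varphi-1\|\leq1/2$, Lemma~\ref{le:area} gives $\lambda\int h_\varphi\,dm\leq3\|\varphi-1\|$. Since the arcs in $\J_0$ are disjoint, on this event
\begin{equation}\label{outside}
\sum_{J\in\J_0\setminus\EE}|J|q_J\leq4B(z^tx)+Ce^{-D}+30\|\varphi-1\| .
\end{equation}

\noindent\emph{Step 2: an extremal problem.}
Let $B_b'$ and $B'$ be the forms $B_b$ and $B$ with $\J_b$ replaced by $\J_b\cap\EE$. Define
$$
\pi_t=\inf\big\{\|\varphi\|^2+B'(z^t\Theta\varphi)\colon\varphi\in\HH,\ \varphi(0)=1\big\}\geq1 .
$$
We claim that
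\begin{equation}\label{pivup}
\Av\log\pi_t\leq C\delta^{1/4}.
\end{equation}

Put $W_b=\sum_{J\in\J_b\cap\EE}|A_J|^2$ and $W=\sum_{J\in\EE}|A_J|^2$. Let $q^*(\theta)$ be the largest $q_J$ with $J\in\EE$ and $\theta\in J^*$, or zero if there is no such $J$. By \eqref{kappa} and \eqref{up}, $W\leq Ce^{3q^*}$. An inclusion $J_1\subset J_2$ of dyadic arcs implies $J_1^*\subset J_2^*$. So only the maximal members of $\EE$ matter for $q^*$, and these are disjoint. By \eqref{env},
$$
\int q^*dm\leq\sum_{J\text{ maximal in }\EE}2L|J|q_J\leq4L\int w\,dm\leq C .
$$
Hence the outer function $F$ with $|F|^2=1/(1+W)$ satisfies $|F(0)|^{-2}\leq C$. Let $\nu$ be the number of integers in $[n/4,3n/4)$, so that $n/3\leq\nu\leq n$. By transport and Parseval's identity,
$$
\Av B'(z^t\Theta F)=\frac1n\sum_{t\in\Z}EB_0'(z^t\Theta F)=\frac\nu n\,E\int W_0|F|^2dm\leq1 .
$$
Testing with $F/F(0)$ shows that $\Av\pi_t\leq C$.

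Now test with $\varphi_t/\varphi_t(0)$. This gives $\pi_t\leq1+C\delta^{1/4}$ outside the event
$$
\Omega_t=\big\{\|\varphi_t-1\|^2+B(z^t\Theta\varphi_t)>\sqrt\delta\big\}.
$$
By Proposition~\ref{pr:response}, $\Av1_{\Omega_t}\leq\sqrt\delta$. Since $(\log\pi_t)^2\leq\pi_t$, the Cauchy--Schwarz inequality yields $\Av(1_{\Omega_t}\log\pi_t)\leq C\delta^{1/4}$. This proves \eqref{pivup}.\medskip

\noindent\emph{Step 3: a determinant inequality.}
We show that
\begin{equation}\label{pivlow}
\Av\log\pi_t\geq\frac\nu n\,E\int\log(1+W_0)\,dm .
\end{equation}
Fix $M\geq1$ and write $\sum_{b=0}^{M-1}B_b'(x)=\|Rx\|^2$, where the finite rank operator $R$ lists the filter outputs which occur in these forms. Different blocks involve disjoint coordinates, so $RR^*$ is block diagonal. Its $b$th block is a block Toeplitz matrix of order $\nu$ with symbol $aa^*$, where $a$ is the column vector $(A_J)_{J\in\J_b\cap\EE}$.

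Let $\mathcal T$ be the operator of multiplication by $\Id+aa^*$. Jensen's inequality gives $\log\langle\mathcal Te,e\rangle\geq\langle(\log\mathcal T)e,e\rangle$ for unit vectors $e$. We sum this over an eigenbasis of the compression of $\mathcal T$ to $\nu$ consecutive times, and use $\mathrm{tr}\log(\Id+aa^*)=\log(1+W_b)$. The result is Szeg\H{o}'s inequality
\begin{equation}\label{szego}
\log\det(\Id+RR^*)\geq\nu\sum_{b=0}^{M-1}\int\log(1+W_b)\,dm .
\end{equation}

Regard $\Theta$ as a unitary multiplication operator on $L^2(m)$, and let $\Pi_t$ be the orthogonal projection on $z^t\HH$. The compression of $\Id+\Theta^*R^*R\Theta$ to $z^t\HH$ has determinant
$$
d_t=\det(\Id+R\Theta\Pi_t\Theta^*R^*).
$$
We have $d_t\to\det(\Id+RR^*)$ as $t\to-\infty$. For $t\geq Mn$ we have $d_t=1$, because $R$ vanishes on $z^t\HH\supset z^t\Theta\HH$. By the Schur complement formula,
$$
d_t/d_{t+1}=\inf\big\{\|\varphi\|^2+\|R(z^t\Theta\varphi)\|^2\colon\varphi\in\HH,\ \varphi(0)=1\big\}.
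$$
This ratio is at most $\pi_t$. The choice $\varphi=1$ shows that it is also at most $1+\|R(z^t\Theta)\|^2$. Consequently
$$
\log\det(\Id+RR^*)\leq\sum_{t=0}^{Mn-1}\log\pi_t+\sum_{t<0}\|R(z^t\Theta)\|^2 .
$$
Let $\Theta_j$ be the Taylor coefficients of $\Theta$. The last sum is at most
$$
\|W\|_\infty\sum_{s=0}^{Mn-1}\sum_{j>s}|\Theta_j|^2 ,
$$
which is non-random and is $o(M)$ as $M\to\infty$ with $n$ fixed. We combine this with \eqref{szego}, take expectations, divide by $Mn$ and let $M\to\infty$. This proves \eqref{pivlow}.\medskip

By \eqref{low}, $\log(1+W_0)\geq1.8q_J$ on each $J\in\J_0\cap\EE$. So \eqref{pivup} and \eqref{pivlow} give
$$
E\sum_{J\in\J_0\cap\EE}|J|q_J\leq C\delta^{1/4}.
$$
Since $\delta$ was arbitrary, the proposition follows from this bound, \eqref{goodt} and \eqref{outside}.
\end{proof}

\subsection{Proofs of Theorems~\ref{th1}, \ref{th2} and \ref{th3}}

\begin{proof}[Proof of Theorem~\ref{th2}]
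The random functions $\theta\mapsto I_n^u(-\theta)$ and $\theta\mapsto|g_0(e^{\ii\theta})|^2$ have the same law, and $E\|g_0\|^2=E|Y_0|^2$. In Lemma~\ref{le:holes} we first choose $D$ large, according to Proposition~\ref{pr:mass}, and then $K$ large. This shows that the negative part of $\log I_n^u$ is AUI. The same follows for $\log I_n$, because $I_n\geq I_n^u/\|u\|^2$. The positive parts are AUI since $(\log^+a)^2\leq a$ and $E\int I_n\,dm=E\|X_0\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
The variable $\langle X_0,u\rangle$ is non-zero and centered given $\G_{-\infty}$. It is therefore not $\G_{-\infty}$-measurable, and Theorem~\ref{th2} applies. Put $h_n=\log I_n^u$ and $h(\theta)=\log|\langle N_\theta,u\rangle|^2$. For every continuous real function $\chi$ on $[-\infty,\infty]$, relation \eqref{clt} and dominated convergence of the first two moments give
$$
\int\psi\,\chi(h_n)\,dm\stackrel{P}{\longrightarrow}\int\psi\,E\chi(h)\,dm .
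$$
Take first $\psi=1$ and $\chi=\min(|\cdot|,K)$, and let $K\to\infty$. As $(h_n)$ is AUI, we find $\int E|h|\,dm<\infty$. Take next for $\chi$ the truncation at $\pm K$, and let $K\to\infty$ again. This shows that $\int\psi h_n\,dm\to\int\psi\,Eh\,dm$ in probability.

The variable $|\langle N_\theta,u\rangle|^2$ is exponential with mean $f_u(\theta)$, so $Eh=\log f_u-\gamma$. This proves {\bf (I)}, and {\bf (II)} follows by Kolmogorov's formula. The same argument with $h_n=\log I_n$ proves {\bf (III)}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
We may assume that $\tau_u>0$. Replacing $X_t$ by $(\mathrm{Re}\,Y_t,\mathrm{Im}\,Y_t)$, we may also assume that $(\G_t)$ is the filtration of $(Y_t)$. For $0<\rho\leq1/4$ and $a>0$ we have
$$
\log(a+\rho)-\log a\leq\sqrt\rho+2|\log a|\,1\{a<\sqrt\rho\}.
$$
By Theorem~\ref{th2} it is thus enough to prove, for each fixed $\rho$, that
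\begin{equation}\label{last}
\int\log(I_n^u+\rho)\,dm\geq\log\tau_u^2-\gamma-o_P(1).
\end{equation}

The function $l(w)=\log(|w|^2+\rho)$ is Lipschitz on $\mathbb C$. Let $R_n(\theta)$ be $n^{-1/2}$ times the discrete Fourier transform of $(E[Y_t|\G_{-\infty}])$; it is $\G_0$-measurable. Approximate $Y_t'=Y_t-E[Y_t|\G_{-\infty}]$ by a bounded sequence $\widetilde Y_t$ as in \eqref{tilde}. By Parseval's identity, the resulting change in the left side of \eqref{last} is small in $L^1$, uniformly in $n$.

We now use the martingale approximation of \citet{PW}. Put $\mathcal P_k=E[\,\cdot\,|\G_k]-E[\,\cdot\,|\G_{k-1}]$ and
$$
Z_k(\theta)=\sum_{j=0}^{p-1}\mathcal P_k(\widetilde Y_{k+j})e^{-\ii j\theta},\qquad V_n(\theta)=n^{-1/2}\sum_{k=1}^nZ_k(\theta)e^{-\ii k\theta}.
$$
The normalized transform of $\widetilde Y$ equals $V_n+O(n^{-1/2})$, uniformly in $\theta$. The $Z_k(\theta)$ are bounded stationary martingale differences.

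The shift $T$ has at most countably many eigenfrequencies. Suppose that none of $2\theta$, $2\theta'$, $\theta\pm\theta'$ is among them. By the ergodic theorem, the predictable covariances of $(V_n(\theta),V_n(\theta'))$ converge a.s.\ to those of two independent circularly-symmetric Gaussian variables $\zeta_\theta,\zeta_{\theta'}$, where $E|\zeta_\theta|^2=v(\theta):=E|Z_0(\theta)|^2$. By the martingale CLT \citep[Chapter 3]{HH}, the conditional law of the pair given $\G_0$ converges a.s.\ to the law of $(\zeta_\theta,\zeta_{\theta'})$. Conditional fourth moments are uniformly bounded, so the convergence also holds in the quadratic Wasserstein distance.

For $c\in\mathbb C$, the functions $\chi_{\theta,c}(w)=l(w+c)-El(\zeta_\theta+c)$ are uniformly Lipschitz, uniformly bounded at $w=0$, and centered under the law of $\zeta_\theta$. Hence $\Delta_n(\theta)=\chi_{\theta,R_n(\theta)}(V_n(\theta))$ satisfies $E\Delta_n(\theta)\Delta_n(\theta')\to0$ for almost every pair. By dominated convergence, $\int\Delta_n\,dm\to0$ in $L^2$.

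Circular symmetry and Jensen's formula give, for every $c$,
$$
El(\zeta_\theta+c)\geq E\log|\zeta_\theta+c|^2\geq E\log|\zeta_\theta|^2=\log v(\theta)-\gamma .
$$
Finally, $z\mapsto\log E|\sum_{j=0}^{p-1}\mathcal P_0(\widetilde Y_j)z^j|^2$ is subharmonic, so $\int\log v\,dm\geq\log E|\mathcal P_0(\widetilde Y_0)|^2$. The right side tends to $\log\tau_u^2$ as $\widetilde Y_0\to Y_0'$ in $L^2$. This proves \eqref{last}.
\end{proof}

\end{document}
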